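# Textbook Inference with the Fixed Grid Estimator in the Random Coefficients Logit

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed grid estimator regresses choices on the predictions of many consumer types, with coefficients constrained to be probabilities. We derive limit distributions for it in the logit model with $J$ goods, unrestricted random intercepts, and $K$ bounded random slopes whose distribution is not singular. The covariates have a density bounded above and below on a box, and the grid is polynomially fine. At all covariate values outside a set of vanishing probability, estimated choice probabilities and elasticities are asymptotically normal around the truth, the ordinary bootstrap is consistent, and a reweighted estimator is locally asymptotically minimax. Under a rank condition on demand and a series condition on the grid, robust OLS standard errors that treat the selected types as the true types are consistent at the same points. The number of selected types is then of exact order $(\log N)^{J+K-1}$. Weaker versions hold for other analytic choice models.

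## 1 Introduction

Economists usually estimate a distribution of tastes in order to compute something else, such as the share of a new product or a price elasticity. They then need to know how precise that number is. Bajari, Fox, Kim and Ryan (2009), hereafter BFKR, made estimation easy. Their fixed grid estimator, published as Fox, Kim, Ryan and Bajari (2011), is a linear regression whose coefficients are constrained to be probabilities. They left nonparametric inference open. Their confidence intervals assume that the grid is the true set of types, and they report that the intervals are often quite conservative.

A binary example shows the difficulty. A consumer of type $(\alpha,\beta)$ buys with probability $e^{\alpha+\beta x}/(1+e^{\alpha+\beta x})$. The researcher draws $R$ types and regresses purchases on the $R$ implied probabilities, subject to the constraints. Typically almost all of the weights are zero. In a richer model, Nevo, Turner and Williams (2016) retain 53 of 8,626 types.

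A naive researcher might now delete the unused types, run OLS on the rest, and report the robust standard errors. Another might bootstrap. There are good reasons to distrust both. The selected types are not the true ones, ignoring selection usually invalidates inference (Leeb and Pötscher 2005), and the bootstrap can fail with a single binding constraint (Andrews 2000).

We show that both researchers are right in large samples, at all covariate values outside a set of vanishing probability. The main result, Theorem 4.1, covers shares and elasticities with any number of goods and random slopes. It requires continuous covariates, a fitted model with unrestricted random intercepts, and a true slope distribution that is bounded and not singular. It requires no smoothness of that distribution and no undersmoothing. The statement about standard errors also needs a rank condition on demand and a condition on the grid, which we verify for random grids whose size is a small power of $N$.

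The explanation is that the constraints act as a spectral cutoff. Order the principal components of the regressors by their eigenvalues. In directions with eigenvalues well above $1/N$, the simplex is much wider than the sampling noise, so the fit is that of unconstrained least squares. In directions with eigenvalues well below $1/N$, the simplex is so thin that neither noise nor bias matters. We prove that the span of the selected regressors nearly contains the first set of directions and is nearly orthogonal to the second. Hence the number of selected types is asymptotically the number of eigenvalues above $1/N$, provided that few eigenvalues lie near the cutoff. We establish this last property for the logit from a scaling property of extreme value errors.

The results have limits. They concern demand on the support of the covariates, and not the distribution of tastes itself or extrapolation. We do not show that the exceptional set of covariate values is empty. The results do give asymptotically exact coverage for new products drawn from the distribution of the covariates, which is the prediction exercise in BFKR's Monte Carlo study. For other analytic models with a type density bounded below, including the logit fitted without intercepts, we obtain weaker conclusions that omit a thin set of sample sizes.

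Fox, Kim and Yang (2016) study convergence of the estimator, and Heiss, Hetzenecker and Osterhaus (2022) identify it as a nonnegative lasso. The closest work on inference is Kong, Osterhaus and Pen (2026). They assume that the set of active types is stable, prove normality around a penalized pseudo-true value, and give conservative intervals for the best grid approximation. They cover targets, such as willingness to pay, that we do not. We assume no stability, and our intervals are asymptotically exact for the true value. Fang, Santos, Shaikh and Torgovitsky (2023) obtain inference by testing linear systems rather than from the distribution of the estimator. The sieve $t$-statistics of Newey (1997) and Chen and Pouzo (2015) are not designed for an estimate at which nearly all constraints bind.

For maximum likelihood in mixtures, Lambert and Tierney (1984) and van de Geer (1997) prove normality for certain $\sqrt N$-estimable functionals. Our use of first-order conditions at perturbations of the truth is in their spirit. Han, Martínez León and Qian (2026) obtain local rates for univariate Gaussian and Poisson mixtures. Polyanskiy and Wu (2020) and Han, Shen and Wu (2026) bound the number of atoms in Gaussian mixtures. The link between active sets and Stein's (1981) identity is known for Gaussian errors (Meyer and Woodroofe 2000; Tibshirani and Taylor 2012). Our errors are discrete, so we integrate by parts in the covariates instead. Guarantees for most points or directions appear in Hall and Horowitz (2013) and Bellec and Zhang (2023).

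Section 2 describes the estimator, and Section 3 develops the general theory. Section 4 treats the logit and Section 5 other models. All proofs are in the appendices.

## 2 The Estimator

### 2.1 General Notation

An agent with covariates $x\in\mathcal X\subset\mathbb R^p$ chooses one of $J$ inside goods or an outside good. The vector $y\in\mathbb R^J$ holds the indicators of the inside goods. An agent of type $b\in\mathcal B\subset\mathbb R^q$ has a known vector of choice probabilities $g(x,b)$. Types are independent of $x$ and have distribution $F_0$. Write
$$P_F(x)=\int g(x,b)\,dF(b),\qquad P_0=P_{F_0},\qquad e=y-P_0(x),\qquad \Omega(x)=\operatorname{Var}(y\mid x).$$

Let $\mu$ be the distribution of $x$ and $\nu$ the uniform distribution on $\mathcal B$. For $\mathbb R^J$-valued functions put
$$\langle u,v\rangle=\int u'v\,d\mu,\qquad \langle u,v\rangle_N=\frac1N\sum_{i=1}^Nu(x_i)'v(x_i),$$
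with norms $\|\cdot\|$ and $\|\cdot\|_N$. We use the second notation for sample vectors such as $(e_i)$ as well.

### 2.2 The Logit Model

Here $x$ is a $J\times K$ matrix with rows $x_j'$. Good $j$ gives utility $\alpha_j+x_j'\beta+\epsilon_j$ and the outside good gives $\epsilon_0$, where the $\epsilon_j$ are independent type I extreme value errors. The choice probabilities are $\Lambda(\alpha+x\beta)$, with $\Lambda_j(v)=e^{v_j}/(1+\sum_{j'}e^{v_{j'}})$. The slopes lie in a compact box $\mathcal K\subset\mathbb R^K$ with nonempty interior. The intercepts range over $\mathbb R^J$.

To obtain a compact type space, we index $\alpha$ by $z=\Lambda(\alpha)$ and let $z$ range over the closed simplex. Then $\mathcal B$ is the product of that simplex and $\mathcal K$, and
$$g_j(x,z,\beta)=\frac{z_je^{x_j'\beta}}{1-\sum_{j'}z_{j'}+\sum_{j'}z_{j'}e^{x_{j'}'\beta}}$$
is analytic near $\mathcal X\times\mathcal B$. The true intercepts may be degenerate, so the data may come from a logit with random slopes only. We do not need $F_0$ to be identified.

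### 2.3 Constrained Least Squares and Its Standard Errors

Fix a grid $b^1,\dots,b^R$, which depends on $N$, and let $P_\theta=\sum_r\theta^rg(\cdot,b^r)$. The estimator is $\hat P=P_{\hat\theta}$, where $\hat\theta$ is any measurable solution of
$$\min_\theta\ \|y-P_\theta\|_N^2\quad\text{subject to}\quad\theta^r\ge0,\quad\sum_r\theta^r=1.\tag{1}$$
The bootstrap estimator $\hat P^*$ solves (1) on $N$ pairs $(x_i,y_i)$ drawn with replacement.

Let $\hat S=\{r:\hat\theta^r>0\}$ be the set of selected types. Let $\mathcal G$ be the span of all differences $g(\cdot,b^r)-g(\cdot,b^{r'})$, and let $\hat{\mathcal G}$ be the span of those with $r,r'\in\hat S$.

Consider a scalar target $m(P)$ with derivative $\hat\ell$ at $\hat P$. Run OLS on the selected types, imposing only that the weights sum to one. Cluster by agent and apply the delta method. The resulting standard error is
$$\mathrm{SE}=\frac1N\Big(\sum_i\big[\hat v(x_i)'(y_i-\hat P(x_i))\big]^2\Big)^{1/2},\tag{2}$$
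where $\hat v\in\hat{\mathcal G}$ solves $\langle\hat v,u\rangle_N=\hat\ell(u)$ for all $u\in\hat{\mathcal G}$.

### 2.4 Targets

Fix an integer $k\ge0$, and throughout put
$$t=\tfrac12\log N.$$
A *smooth target* is a functional $m=m_N$ on $C^k(\mathcal X;\mathbb R^J)$ that, for some constant $C$, is twice continuously differentiable within distance $t^{-C}$ of $P_0$, with both derivatives bounded by $t^C$. We seek nonrandom numbers $\sigma_N$ with three properties.

* **(I1)** $\sqrt N\,\{m(\hat P)-m(P_0)\}/\sigma_N$ converges in distribution to $N(0,1)$.
* **(I2)** The conditional distribution function of $\sqrt N\,\{m(\hat P^*)-m(\hat P)\}/\sigma_N$ converges uniformly to that of $N(0,1)$, in probability.
* **(I3)** $\sqrt N\,\mathrm{SE}/\sigma_N\to1$ in probability.

Under (I1) and (I2), bootstrap percentile intervals have asymptotically exact coverage. Under (I1) and (I3), so does $m(\hat P)\pm1.96\,\mathrm{SE}$.

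## 3 The Constraints as a Spectral Cutoff

**Assumption 3.1** *(i) The data are i.i.d., $\mathcal X$ is a compact box, and $\mu$ has a density bounded above and away from zero on $\mathcal X$. (ii) $\mathcal B$ is compact and convex with nonempty interior, and $g$ is real analytic on a neighborhood of $\mathcal X\times\mathcal B$. (iii) All $J+1$ true choice probabilities are positive on $\mathcal X$.*

**Assumption 3.2** *(i) There are numbers $\rho_N\in(0,1]$ with $\log(1/\rho_N)=o(\log N)$, and distributions $F_N\ge\rho_N\nu$ on $\mathcal B$, such that $\|P_{F_N}-P_0\|_\infty=O(N^{-3})$. (ii) For some $a>0$, every point of $\mathcal B$ is within $O(N^{-a})$ of the grid.*

Part (i) holds if $F_0$ has a density bounded away from zero. We will see that in the logit it holds much more generally. Part (ii) places no upper bound on $R$.

The next assumption is needed only for the results on selected types and standard errors.

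**Assumption 3.3** *(i) $R\le N^{1/20}$, $\dim\mathcal G=R-1$, and $\|u\|_{C^{k+1}}\le N^{1/20}\|u\|$ for $u\in\mathcal G$. (ii) The $J+1$ true choice probabilities are linearly independent functions of $x$.*

Part (i) is a series condition of the kind in Newey (1997). Unlike BFKR, we do not bound the smallest eigenvalue of the design away from zero. No such bound can hold when grid points approach each other.

Define the operator $\mathcal Ah=\int g(\cdot,b)h(b)\,d\nu(b)$ on the functions in $L^2(\nu)$ with mean zero. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive singular values, and let $\phi_1,\phi_2,\dots$ be the corresponding orthonormal functions of $x$. Set
$$V_s=\operatorname{span}\{\phi_l:\lambda_l\ge e^{-s}\},\qquad n(s)=\dim V_s,$$
and let $\Pi_s$ be the orthogonal projection on $V_s$. Thus $n(t)$ counts the eigenvalues $\lambda_l^2$ that are at least $1/N$. It depends on neither $F_0$ nor the grid. Finally, put
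$$w=\log(1/\rho_N)+(\log t)^2=o(t),\qquad W=V_{t+w}\ominus V_{t-w}.$$
The space $W$ holds the directions near the cutoff. We write $O(t^{-\infty})$ for a quantity that is $O(t^{-M})$ for every $M$.

**Theorem 3.1** *Let Assumptions 3.1 and 3.2 hold, and put $Z_l=N^{-1/2}\sum_i\phi_l(x_i)'e_i$. There is a random $U_W\in W$ with $E\|U_W\|^2\le\dim W+o(1)$ such that, for large $N$ and with probability at least $1-e^{-t^2}$,*
$$\Big\|\sqrt N(\hat P-P_0)-\sum_{l\le n(t-w)}Z_l\phi_l-U_W\Big\|_{C^{k+1}}=O(t^{-\infty}).$$
*The same holds unconditionally for $\hat P^*$, with $Z_l^*$ computed on the bootstrap sample and a term $U_W^*$ that satisfies $E\|U_W^*\|^2\le2\dim W+o(1)$.*

Theorem 3.1 describes the fit. The next theorem describes the selected regressors. Let $\hat\Pi$ be the orthogonal projection of $L^2(\mu)$ on $\hat{\mathcal G}$, and let $\|\cdot\|_{\rm HS}$ be the Hilbert–Schmidt norm.

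**Theorem 3.2** *Under Assumptions 3.1–3.3,*
$$E\|(I-\hat\Pi)\Pi_{t-w}\|_{\rm HS}^2+E\|\hat\Pi(I-\Pi_{t+w})\|_{\rm HS}^2=O(t^{-\infty}).$$
*In particular, $n(t-w)\le|\hat S|-1\le n(t+w)$ with probability approaching one.*

For a smooth target with derivative $\ell$ at $P_0$, define
$$v=\sum_{l\le n(t-w)}\ell(\phi_l)\phi_l,\qquad v_W=\sum_{\phi_l\in W}\ell(\phi_l)\phi_l,\qquad\sigma_N^2=E[(v(x)'e)^2].$$
By Assumption 3.1(iii), $\sigma_N$ has the same order as $\|v\|$.

**Theorem 3.3** *Let Assumptions 3.1 and 3.2 hold. Suppose that, along some sequence of sample sizes, a smooth target has $\liminf\|v\|>0$ and*
$$\|v_W\|^2+E[\ell(U_W)^2]+E[\ell(U_W^*)^2]=o(\|v\|^2).\tag{3}$$
*Then (I1) and (I2) hold along that sequence. Under Assumption 3.3, so does (I3).*

### 3.1 Random Grids

BFKR suggest drawing the grid at random. Such grids meet our conditions.

**Lemma 3.1** *Let Assumption 3.1 hold, and suppose that $\liminf_{s\to\infty}n(s)/s>0$. There is an $a_0>0$ with the following property. If $0<a\le a_0$ and $R=\lceil N^a\rceil$ types are drawn independently from $\nu$, then with probability approaching one the grid satisfies Assumption 3.2(ii), with exponent $a/(2q)$, and Assumption 3.3(i).*

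## 4 Inference in the Logit Model

In this section the model is that of Section 2.2, Assumption 3.1(i) holds, and $F_0$ is a distribution on $\mathbb R^J\times\mathcal K$. The rest of Assumption 3.1 is then automatic. Put
$$D=J+K-1.$$

A *local target of order $k$* has the form
$$m_x(P)=M\big(x,\{\partial^\gamma P_j(x):j\le J,\ |\gamma|\le k\}\big),$$
with $M$ measurable. For almost every $x$ we impose two conditions. First, $M(x,\cdot)$ is twice continuously differentiable near the true value. Second, its partial derivatives $c_{j\gamma}(x)$ at that value make
$$Q_x(\xi,\beta)=\sum_j\sum_{|\gamma|=k}c_{j\gamma}(x)\,\xi_j\,(\xi\beta')^\gamma\tag{4}$$
a nonzero polynomial in $(\xi,\beta)\in\mathbb R^J\times\mathbb R^K$. Choice probabilities are local targets of order 0. Own and cross elasticities are local targets of order 1. In both cases (4) is a single monomial.

Two facts about the logit drive the main theorem. The first says that $F_0$ need not fill the type space.

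**Lemma 4.1** *If the distribution of $\beta$ is not singular with respect to Lebesgue measure, then Assumption 3.2(i) holds.*

The second describes the spectrum. Its last part rules out a cluster of eigenvalues at the cutoff.

**Lemma 4.2** *(i) $n(s)$ is of exact order $s^D$. (ii) Let $\ell_x$ be the derivative of a local target of order $k$. For almost every $x$,*
$$\liminf_{s\to\infty}s^{-D-2k}\sum_{l\le n(s)}\ell_x(\phi_l)^2>0.$$
*(iii) If $w=o(t)$, then $n(t+w)-n(t-w)=o(t^D)$.*

**Theorem 4.1** *Consider the logit model with any $J,K\ge1$. Suppose that Assumption 3.1(i) holds, that the distribution of $\beta$ is not singular, and that the grid satisfies Assumption 3.2(ii). Let $m_x$ be a local target of order $k$.*

*(a) There are nonrandom sets $\mathcal X_N$ with $\mu(\mathcal X_N)\to1$ such that (I1) and (I2) hold for $m_{x_N}$ along every sequence $x_N\in\mathcal X_N$. The ratio $\sigma_N^2(x)/(\log N)^{J+K-1+2k}$ and its reciprocal are bounded in $\mu$-probability.*

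*(b) If Assumption 3.3 also holds, then (I3) holds along the same sequences. Moreover, $|\hat S|/n(t)\to1$ in probability, and $n(t)$ is of exact order $(\log N)^{J+K-1}$.*

By Lemma 4.2(i), the random grids of Lemma 3.1 are admissible. With such a grid, all but a polylogarithmic number of the $\lceil N^a\rceil$ inequality constraints bind, and yet both naive procedures work. Part (b) also quantifies the sparsity that BFKR observed in their simulations.

### 4.1 Efficiency

BFKR set efficiency aside for lack of a normal limit. We can now address it. Let $\hat\Omega=\operatorname{diag}(\hat P)-\hat P\hat P'$, and let $\tilde P$ solve (1) with observation $i$ weighted by $\hat\Omega(x_i)^{-1}$. Use the identity matrix if this inverse does not exist.

**Theorem 4.2** *Under the conditions of Theorem 4.1(a), there are sets $\tilde{\mathcal X}_N$ with $\mu(\tilde{\mathcal X}_N)\to1$ such that the following holds for $m=m_{x_N}$ and any $x_N\in\tilde{\mathcal X}_N$. There are numbers $\tilde\sigma_N$ and mixtures $P_{N,h}$, $h\in\mathbb R$, contiguous to $P_{N,0}=P_0$, such that $\sqrt N\{m(\tilde P)-m(P_{N,h})\}/\tilde\sigma_N$ converges to $N(0,1)$ under each $P_{N,h}$. Every sequence of estimators $\hat m$ satisfies*
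$$\sup_{H\ \mathrm{finite}}\ \liminf_{N\to\infty}\ \max_{h\in H}\ E_{N,h}\,\mathcal L\Big(\frac{\sqrt N\{\hat m-m(P_{N,h})\}}{\tilde\sigma_N}\Big)\ge E\,\mathcal L(N(0,1))$$
*for every bounded, continuous loss $\mathcal L\ge0$ that is a nondecreasing function of the absolute error.*

## 5 Other Analytic Models

Assumption 3.1(ii) also covers the logit fitted without intercepts and the binary probit. It covers finite-state, finite-horizon dynamic logits whose payoffs are analytic in the type and in time-invariant covariates, with $y$ recording the choice history.

For these models we have no analogue of Lemma 4.2(iii). Clusters of eigenvalues must nevertheless be rare. Say that a statement holds *for almost all $N$* if it holds along the complement of a set $\mathcal N$ with $\sum_{N\in\mathcal N,\,N\le M}1/N=o(\log M)$.

**Theorem 5.1** *Let Assumptions 3.1 and 3.2(ii) hold. Suppose that $F_0\ge c\nu$ for some $c>0$ and that $n(s)\to\infty$.*

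*(a) For almost all $N$, (I1) and (I2) hold for the choice probability $P_j(x)$ at all pairs $(x,j)$ outside a set whose share of the total variance $\sum_j\int\sigma_N^2(x,j)\,d\mu$ tends to zero.*

*(b) Suppose that the type is scalar. Let $m$ be any fixed smooth target whose derivative is nonzero on some difference $g(\cdot,b)-g(\cdot,b')$. Then (I1) and (I2) hold for almost all $N$.*

*Under Assumption 3.3, (I3) can be added in both parts, and $|\hat S|/n(t)\to1$ in probability for almost all $N$.*

Part (b) has no exceptional covariate values.

## 6 Conclusion

The probability constraints in the fixed grid estimator choose the amount of smoothing. Under the conditions of Theorem 4.1, they leave a negligible bias at most covariate values, and the selected types span nearly the right space for computing a variance. The regression output can then be read in the usual way.

We have not removed the exceptional covariate values from Theorem 4.1 or the exceptional sample sizes from Theorem 5.1. Our approximations are for a fixed $F_0$ and improve on the scale of $\log N$, so their accuracy in samples of ordinary size remains to be studied.

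## A Proof of the Linear Representation: Theorem 3.1

The letters $c$ and $C$ denote positive constants that may change from line to line, and $N$ is large. Let $\|u\|_*$ be the infimum of the total variation $\|\Xi\|$ over signed measures with $\Xi(\mathcal B)=0$ and $u=P_\Xi$. Put
$$\Delta=\hat P-P_0,\qquad U=\sqrt N\Delta.$$
Then $\|u\|_\infty\le\|u\|_*$ and $\|\Delta\|_*\le2$.

We use three classical facts about polynomials $\pi$ of degree at most $d\ge1$ on a convex body $E\subset\mathbb R^n$.

* **(P1)** A function that is holomorphic and bounded by $M$ on a fixed complex neighborhood of $E$ is within $CMe^{-cd}$ of such a polynomial in $C^{k+1}(E)$. This is the Bernstein–Walsh theorem (Siciak 1962). We write $g_d$ for this approximation to $g$ on $\mathcal X\times\mathcal B$.
* **(P2)** $\|\nabla\pi\|_\infty\le Cd^2\|\pi\|_\infty$ (Wilhelmsen 1974), and hence $\|\pi\|_\infty\le Cd^{2n}\|\pi\|_{L^1}$. If $E$ is a box and $E'$ is a compact subset of its interior, then $\|\partial^\gamma\pi\|_{L^2(E')}\le Cd^{|\gamma|}\|\pi\|_{L^2(E)}$. This follows by iterating the Legendre inequality $\int_{-1}^1(1-x^2)\pi'^2\le d(d+1)\int_{-1}^1\pi^2$.
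* **(P3)** If $E'\subset E$ has relative volume at least $\kappa>0$, then $\sup_E|\pi|\le e^{d\,\omega(\kappa)}\sup_{E'}|\pi|$, where $\omega(\kappa)<\infty$ and $\omega(\kappa)\to0$ as $\kappa\to1$ (Brudnyi and Ganzburg 1973).

**Lemma A.1** *Let $s\ge1$ and $d\ge1$.*

*(a) $n(s)\le Cs^q$. Each $u\in V_s$ equals $\mathcal Ah$ with $\|h\|_{L^2(\nu)}\le e^s\|u\|$, so $\|u\|_*\le e^s\|u\|$.*

*(b) $\|u\|_{C^{k+1}}\le Cd^C(\|u\|+e^{-cd}\|u\|_*)$. If $u\in V_s$, then $\|u\|_{C^{k+1}}\le Cs^C\|u\|$, and $\|\partial^\gamma u\|_{L^2(\mathcal X')}\le C_{\mathcal X'}s^k\|u\|$ for $|\gamma|\le k$ and compact $\mathcal X'\subset\operatorname{int}\mathcal X$.*

*(c) $\|(I-\Pi_s)u\|_{C^{k+1}}\le Cs^Ce^{-s}\|u\|_*$.*

**Proof.** (a) Replacing $g$ by $g_d$ changes $\mathcal A$ by $O(e^{-cd})$ and leaves an operator of rank $O(d^q)$. The second claim is the singular value decomposition.

(b) The function $u$ extends holomorphically to a fixed neighborhood of $\mathcal X$, with bound $C\|u\|_*$. Apply (P1) and then (P2). For $u\in V_s$, use (a) and let $d$ be a large multiple of $s$.

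(c) Let $u=P_\Xi$ with $\Xi(\mathcal B)=0$. By (P2) and the Hahn–Banach theorem, there is an $h$ with $\|h\|_\infty\le Cd^{2q}\|\Xi\|$ such that $h\nu$ and $\Xi$ agree on polynomials of degree $d$. Then $h$ has mean zero and $\|u-\mathcal Ah\|\le Cd^{2q}e^{-cd}\|\Xi\|$. Since $\|(I-\Pi_s)\mathcal A\|\le e^{-s}$, taking $d$ of order $s$ proves the bound in $L^2$. Part (b) converts it to $C^{k+1}$, because $\|(I-\Pi_s)u\|_*\le2e^s\|u\|_*$. ■

**Lemma A.2** *Put $[u]=\|u\|+1/N$. There is an event $\mathcal E$ of probability at least $1-e^{-t^2}$ on which, whenever $\|u\|_*\le N$ and $\|v\|_*\le N$,*
$$|\langle u,v\rangle_N-\langle u,v\rangle|\le t^CN^{-1/2}[u][v],\qquad|\langle e,u\rangle_N|\le t^CN^{-1/2}[u].$$
*The same is true of bootstrap averages.*

**Proof.** By Lemma A.1(c), $u$ and $v$ are uniformly within $N^{-2}$ of their projections on $V_{8t}$. That space has at most $t^C$ basis functions $\phi_l$, each bounded by $t^C$. Apply Hoeffding's inequality and a union bound to the averages of $\phi_l'\phi_{l'}$ and $\phi_l'e$. For the bootstrap, apply it once more conditionally on the sample. ■

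The next lemma shows that the feasible set nearly contains a ball in $V_{t-w}$ that is much larger than the noise.

**Lemma A.3** *Let $r_N=t^{-2q-1}e^{(\log t)^2}N^{-1/2}$. For each $u\in V_{t-w}$ with $\|u\|\le r_N$, there is a feasible $\theta$ with $\|P_\theta-P_0-u\|_\infty\le CN^{-3}$.*

**Proof.** Write $u=\mathcal Ah$ with $\|h\|_{L^2(\nu)}\le e^{t-w}r_N=\rho_Nt^{-2q-1}$. Take $d$ of order $t$ with $\|g-g_d\|_\infty\le N^{-3}$. On polynomials of degree $d$, define
$$T(\pi)=\int\pi\,dF_N+\int\pi h\,d\nu.$$

Suppose that $\pi\ge0$ on the grid and $\|\pi\|_\infty=1$. By (P2), $\pi+\iota\ge0$ on $\mathcal B$, where $\iota=Cd^2N^{-a}<1$. In particular $\max\pi=1$. Applying (P2) to $\pi+\iota$ and using $F_N\ge\rho_N\nu$ gives
$$T(\pi)\ge c\rho_Nd^{-2q}-\iota-\rho_Nt^{-2q-1}\ge0.$$

By Farkas' lemma, $T(\pi)=\sum_r\theta^r\pi(b^r)$ for some $\theta\ge0$. The weights sum to $T(1)=1$. Apply this identity to $g_d(x,\cdot)$. ■

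**Proof of Theorem 3.1.** Work on $\mathcal E$. The first-order condition of (1) is $\langle e-\Delta,P_\theta-\hat P\rangle_N\le0$ for all feasible $\theta$. By Lemma A.3,
$$\langle e-\Delta,u\rangle_N\le\langle e-\Delta,\Delta\rangle_N+CN^{-3}\qquad\text{for }u\in V_{t-w},\ \|u\|\le r_N.\tag{5}$$
Taking $u=0$ gives
$$\|\Delta\|_N^2\le\langle e,\Delta\rangle_N+CN^{-3}.\tag{6}$$
Lemma A.2 then yields $\|\Delta\|\le t^CN^{-1/2}$, and Lemma A.1(b) gives a bound of the same form in $C^{k+1}$. Consequently the right side of (5) is at most $t^C/N$.

Next take $u=\pm r_N\phi_l$ in (5), for $l\le n(t-w)$. We obtain
$$\sqrt N\,|\langle e-\Delta,\phi_l\rangle_N|\le t^C/(\sqrt Nr_N)=O(t^{-\infty}).$$
By Lemma A.2,
$$\langle U,\phi_l\rangle=Z_l+O(t^{-\infty}),\qquad l\le n(t-w).\tag{7}$$
At the other end of the spectrum, Lemma A.1(c) gives
$$\|(I-\Pi_{t+w})U\|_{C^{k+1}}\le t^Ce^{-w}=O(t^{-\infty}).\tag{8}$$

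Let $U_W$ be the projection of $U$ on $W$ when $\mathcal E$ occurs, and zero otherwise. The expansion follows from (7), (8) and Lemma A.1(b).

To bound $U_W$, multiply (6) by $N$ and use Lemma A.2 and (8):
$$\|U\|^2\le\sum_{l\le n(t+w)}Z_l\langle U,\phi_l\rangle+O(t^{-\infty}).$$
By (7) and $|Z_l|\le t^C$, the terms with $l\le n(t-w)$ on the two sides cancel up to $O(t^{-\infty})$. The inequality $ab\le(a^2+b^2)/2$ then gives
$$\|U_W\|^2\le\sum_{\phi_l\in W}Z_l^2+O(t^{-\infty}).$$
Finally, $EZ_l^2\le1$ because $\Omega\le I$.

The argument used the sample only through Lemma A.2, so it applies to the bootstrap. There $EZ_l^{*2}\le2$, because the resampling counts are independent of the data and have second moment at most 2. ■

## B Proofs for the Selected Types and Standard Errors

Under Assumption 3.3(i), apply Hoeffding's inequality to an orthonormal basis of $\mathcal G$. Because $R\,N^{1/10}t^2N^{-1/2}=o(N^{-1/3})$, with probability at least $1-e^{-t^2}$ we have, for all $u,u_1\in\mathcal G$,
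$$|\langle u,u_1\rangle_N-\langle u,u_1\rangle|\le N^{-1/3}\|u\|\|u_1\|,\qquad\Big|\frac1N\sum_i(u(x_i)'e_i)^2-E(u'e)^2\Big|\le N^{-1/3}\|u\|^2.\tag{9}$$

The following lemma replaces Stein's identity.

**Lemma B.1** *Let Assumptions 3.1–3.3 hold. Let $v$ be a nonrandom function with $\|v\|\le1$ and $\|v\|_\infty\le N^{1/20}$. Let $\ell$ be a linear functional with $|\ell(u)|\le\|u\|_*$ that equals $\langle v,\cdot\rangle$ on $\mathcal G$. There is a random variable $S_N$ with $ES_N^2\le C$ and $E[S_N\sqrt N\langle e,v\rangle_N]=\|v\|^2$ such that, uniformly in $v$ and $\ell$,*
$$E\|\hat\Pi v\|^2=E[S_N\,\ell(U)\,1_{\mathcal E}]+O(N^{-1/3}).$$

**Proof.** *Step 1: a score.* Let
$$S(x,y)=v(x)'\Omega(x)^{-1}e+a(x),$$
where $a$ is a linear combination of the $J+1$ true choice probabilities. By Assumption 3.3(ii), their Gram matrix is nonsingular. We can therefore choose $a$, with $|a|\le C$, so that $E[S\mid y]=0$. Then $|S|\le CN^{1/20}$ and $ES^2\le C$, and $E[S\,e'u(x)]=\langle v,u\rangle$ for every $u$. Put $S_N=N^{-1/2}\sum_iS(x_i,y_i)$.

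*Step 2: integration by parts.* Fix a value of $y$. Let $\mu_y(x)$ be the joint density of $(x,y)$, which is bounded above and below. The function $h_0=S(\cdot,y)\mu_y$ integrates to zero over $\mathcal X$. Let $h_l$ be its average over the first $l$ coordinates, so that $h_p=0$.

Let $\Psi_l$ be the antiderivative of $h_l-h_{l-1}$ in coordinate $l$ that vanishes on the lower face of the box. It also vanishes on the upper face. Put $\psi=\Psi/\mu_y$. Then $|\psi|\le CN^{1/20}$, and integrating by parts in each coordinate gives
$$E[S\,H(x,y)]=E[\psi'\nabla_xH(x,y)]\tag{10}$$
for every $H$ that is Lipschitz in $x$.

*Step 3: the derivative of the estimator.* Let $\mathcal E_i$ be the event that $N^{-1}\sum_{i'\ne i}|u(x_{i'})|^2\ge\|u\|^2/2$ for all $u\in\mathcal G$. It does not involve $(x_i,y_i)$. On $\mathcal E_i$, problem (1) is strongly convex on the simplex uniformly in $x_i$, so $\hat\theta$ is Lipschitz in $x_i$.

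Consider an interior point where $\hat\theta$ is differentiable in $x_i$. The zero weights are at their minimum there and so have derivative zero. Hence the partial derivatives of $\hat P$ lie in $\hat{\mathcal G}$. The positive weights stay positive nearby, so the equations $\langle y-\hat P,u\rangle_N=0$, $u\in\hat{\mathcal G}$, continue to hold nearby.

Let $\bar v\in\hat{\mathcal G}$ solve $\langle\bar v,u\rangle_N=\langle v,u\rangle$ for all $u\in\hat{\mathcal G}$. On $\mathcal E_i$ we have $\|\bar v\|\le2$. Differentiating the equations above and then setting $u=\bar v$ gives
$$\nabla_{x_i}\ell(\Delta)=\frac1N\nabla_x\big\{(y_i-\hat P(x))'\bar v(x)\big\}\Big|_{x=x_i}.$$
Apply (10) conditionally on the other observations:
$$E\big[1_{\mathcal E_i}S(x_i,y_i)\ell(\Delta)\big]=\frac1NE\big[1_{\mathcal E_i}\,\psi(x_i,y_i)'\nabla_x\{(y_i-\hat P)'\bar v\}(x_i)\big].\tag{11}$$

*Step 4: averaging.* By (10), $E[\psi'\nabla_x\{(y-P_0)'u\}]=\langle v,u\rangle$. As in (9), with probability at least $1-e^{-t^2}$, the corresponding sample average is within $N^{-1/3}\|u\|$ of $\langle v,u\rangle$ for all $u\in\mathcal G$. Let $\mathcal E'$ be the event that this bound, (9) and $\mathcal E$ all hold. Then $\mathcal E'\subset\mathcal E_i$ for every $i$.

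The integrands in (11) are bounded by a power of $N$, while $e^{-t^2}$ is smaller than any power of $1/N$. We may therefore replace $1_{\mathcal E_i}$ by $1_{\mathcal E}$ on the left and by $1_{\mathcal E'}$ on the right. Now sum over $i$. The left side becomes $E[S_N\ell(U)1_{\mathcal E}]$.

On the right side, replacing $\hat P$ by $P_0$ costs $O(t^CN^{1/10-1/2})$. What remains is $E[1_{\mathcal E'}\langle v,\bar v\rangle]+O(N^{-1/3})$. By (9), $\|\bar v-\hat\Pi v\|\le2N^{-1/3}$ on $\mathcal E'$, and the lemma follows. ■

### B.1 Proof of Theorem 3.2

Apply Lemma B.1 to $v=\phi_l$ and $\ell=\langle\phi_l,\cdot\rangle$, with $l\le n(t-w)$. By (7) and $E[S_NZ_l]=1$, we get $E\|\hat\Pi\phi_l\|^2=1+O(t^{-\infty})$. Summing $E\|(I-\hat\Pi)\phi_l\|^2$ over these $O(t^q)$ indices bounds the first term.

Next let $\phi$ be any unit vector orthogonal to $V_s$. Apply the lemma to $\ell=\langle\phi,\cdot\rangle$, with $v$ the projection of $\phi$ on $\mathcal G$. Lemma A.1(c) gives
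$$E\|\hat\Pi\phi\|^2\le C\sqrt N\,s^Ce^{-s}+CN^{-1/3}.$$

The space $(I-\Pi_{t+w})\mathcal G$ is contained in the orthogonal sum of $V_{8t}\ominus V_{t+w}$ and $(I-\Pi_{8t})\mathcal G$. Sum the last bound over orthonormal bases of these two spaces, with $s=t+w$ and $s=8t$ respectively. The total is $O(t^{-\infty})+O(RN^{-1/3})$, which bounds the second term.

When both Hilbert–Schmidt norms are below one, $\hat\Pi$ is injective on $V_{t-w}$ and $\Pi_{t+w}$ is injective on $\hat{\mathcal G}$. Since $\dim\hat{\mathcal G}=|\hat S|-1$, the last claim follows. ■

### B.2 Proof of Theorem 3.3

Theorem 3.1, a Taylor expansion and (3) give
$$\sqrt N\{m(\hat P)-m(P_0)\}=N^{-1/2}\sum_iv(x_i)'e_i+o_P(\sigma_N).$$
The summands are bounded by $t^C\sigma_N$, so the Berry–Esseen theorem gives (I1).

The same expansion holds for $\hat P^*$. The difference of the two expansions is the centered bootstrap sum of the variables $v(x_i)'e_i$, plus a remainder that is $o_P(\sigma_N)$. By Markov's inequality, that remainder is also conditionally negligible, in probability. The sample variance of the $v(x_i)'e_i$ is $\sigma_N^2(1+o_P(1))$. A conditional application of the Berry–Esseen theorem gives (I2).

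For (I3), note that $\ell$ is represented on $\mathcal G$ by $v+v_W+v_M+v_T$. Here $v_M=\sum\ell(\phi_l)\phi_l$, summed over $n(t+w)<l\le n(8t)$, and $v_T\in\mathcal G$ represents $\ell_T=\ell\circ(I-\Pi_{8t})$. Since $\|v\|$ and $\|v_M\|$ are at most $t^C$, Theorem 3.2 gives
$$\|\hat\Pi v-v\|+\|\hat\Pi v_M\|=o_P(1).$$

Assumption 3.3(i) gives $\|v_T\|\le t^CN^{1/20}\le N^{1/15}$, and Lemma A.1(c) gives $|\ell_T(u)|\le N^{-3}\|u\|_*$. Lemma B.1, applied to $N^{-1/15}\ell_T$, yields $E\|\hat\Pi v_T\|^2=O(N^{-1/5})$. Finally, $\|v_W\|=o(\|v\|)$ by (3). Thus the representer of $\ell$ on $\hat{\mathcal G}$ in $L^2(\mu)$ is $v+o_P(\|v\|)$.

Replacing $\ell$ by $\hat\ell$ changes this representer by $O_P(t^CN^{1/20-1/2})$. By (9), passing to the empirical inner product causes a relative error $O_P(N^{-1/3})$. Hence $\|\hat v-v\|=o_P(\|v\|)$.

Replacing the residuals in (2) by $e_i$ changes $\sqrt N\,\mathrm{SE}$ by at most $\|\hat v\|_N\|\Delta\|_\infty$. The second part of (9) now gives $\sqrt N\,\mathrm{SE}=\sigma_N+o_P(\sigma_N)$. ■

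### B.3 Proof of Lemma 3.1

Cover $\mathcal B$ by $O(R^{1/2})$ balls centered in $\mathcal B$ with radius $R^{-1/(2q)}$. Each has $\nu$-measure at least $cR^{-1/2}$. With probability approaching one every ball contains a grid point, which gives Assumption 3.2(ii).

Now condition on $b^1,\dots,b^{r-1}$. Let $\delta_r(b)$ be the squared distance from $g(\cdot,b)$ to the span of the first $r-1$ regressors. It extends holomorphically to a fixed neighborhood of $\mathcal B$, with a fixed bound $M\ge1$. Its maximum over $\mathcal B$, attained at some $b^*$, is at least $\lambda_r^2\ge e^{-CR}$.

On a complex line through $b^*$ in a real direction, $\varphi=\log(M/|\delta_r|)$ is nonnegative and superharmonic. Its domain includes a rectangle that surrounds, with a fixed margin, the real segment lying in $\mathcal B$. By the mean value inequality on a small fixed circle around $b^*$, some point on the top quarter of that circle has $\varphi\le4\varphi(b^*)$.

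The harmonic measure of the upper half of the rectangle, seen from that point, has a density bounded below on the segment. So the integral of $\varphi$ over the segment is at most $C\varphi(b^*)\le CR$. Polar coordinates give $\int\varphi\,d\nu\le CR$.

The Gram determinant of the $R$ regressors is $\prod_r\delta_r(b^r)$. By Markov's inequality, it is at least $e^{-R^3}$ with probability $1-O(1/R)$. No eigenvalue exceeds $R$, so the smallest is then at least $e^{-R^3}R^{-R}$. It follows that $\dim\mathcal G=R-1$ and that $\|u\|_*\le e^{2R^3}\|u\|$ on $\mathcal G$.

Lemma A.1(b), with $d$ of order $R^3$, gives $\|u\|_{C^{k+1}}\le R^C\|u\|$. This implies Assumption 3.3(i) when $a_0$ is small. ■

## C Proofs for the Logit Model

Let $\Lambda_0=1-\sum_j\Lambda_j$ and $f=J!\prod_{j=0}^J\Lambda_j$. This is the density of $(\epsilon_0-\epsilon_j)_{j=1}^J$, and also the density of $\alpha$ under $\nu$. Its Fourier transform is
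$$\hat f(\xi)=\prod_{j=0}^J\Gamma(1-i\xi_j),\qquad\xi_0=-\sum_{j\ge1}\xi_j.$$
Recall that $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$, and that the derivatives of $\log\Gamma(1+iy)$ grow at most logarithmically.

Let $\mathbf 1(v)$ be the vector whose $j$th entry indicates that $v_j$ is the largest of $0,v_1,\dots,v_J$. Put $\mathcal D=(-1)^{J+1}\partial_1\cdots\partial_J(\partial_1+\cdots+\partial_J)$. Then
$$\Lambda=\mathbf 1*f,\qquad\mathcal D\Lambda=\nabla f.\tag{12}$$
The first identity is utility maximization. The second holds because $\Lambda$ is the gradient of $\log(1+\sum_je^{v_j})$, which $\mathcal D$ maps to $f$.

### C.1 Proof of Lemma 4.1

*Step 1: spreading the intercepts.* For some $M$, the distribution of $\beta$ restricted to $\{|\alpha|\le M\}$ is not singular. It therefore dominates a multiple of Lebesgue measure on a compact set $A_0\subset\operatorname{int}\mathcal K$ of positive volume. Choose $\lambda>1$ with $A=\lambda A_0\subset\mathcal K$.

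We use the decomposition of Cardell (1997). The variable $\lambda\epsilon_j$ has the law of $\epsilon_j+\zeta_j$, where $\zeta_j$ is an independent logarithm of a positive stable variable with index $1/\lambda$. Its density is continuous and positive. Rescaling utility does not change choices, so type $(\alpha,\beta)$ has the same choice probabilities as the random type
$$\big(\lambda\alpha+(\zeta_j-\zeta_0)_j,\ \lambda\beta\big).$$

Make this replacement for all types with $|\alpha|\le M$ and $\beta\in A_0$. The density of $(\zeta_j-\zeta_0)_j$ is bounded below on compact sets. We thus obtain a distribution $F'$ with
$$P_{F'}=P_0,\qquad F'\ge G\otimes\mathrm{Leb}_A,$$
where $G$ is a finite measure with a positive density on the interior of the simplex.

*Step 2: matching moments.* Let $H$ be the law of $\alpha$ with density $f*\varphi$, where $\varphi$ is the standard normal density. Let $\nu_2$ be uniform on $\mathcal K$. Since $\log f$ is Lipschitz, $H\otimes\nu_2\ge c\nu$.

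Apply (P3) on the simplex to the set where the density of $G$ is at least $\delta$ and $|\pi|\le\delta^{-2}\int|\pi|\,dG$. By Markov's inequality, its relative volume tends to one as $\delta\to0$, uniformly in $\pi$. Hence $\|\pi\|_\infty\le e^{o(d)}\int|\pi|\,dG$ for polynomials in $z$ of degree $d$. In the same way, $\sup_{\mathcal K}|\pi|\le e^{Cd'}\int_A|\pi|\,d\beta$ for polynomials in $\beta$ of degree $d'$.

By the Hahn–Banach theorem, there are functions $h_1$ and $h_2$ such that

* $\|h_1\|_\infty\le e^{o(d)}$, and $h_1G$ agrees with $H$ on polynomials in $z$ of degree $d$;
* $\|h_2\|_\infty\le e^{Cd'}$, and $h_2\mathrm{Leb}_A$ agrees with $\nu_2$ on polynomials in $\beta$ of degree $d'$.

Let $d$ be a large multiple of $t$, and let $d'=\lceil t/\sqrt{\log t}\,\rceil$. Both sup norms are then $e^{o(t)}$. The signed measure $\Xi=h_1G\otimes h_2\mathrm{Leb}_A$ has mass one.

*Step 3: comparing demand.* By (P1), replacing $h_1G$ by $H$ changes $P_\Xi$ by $O(N^{-3})$.

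The function $v\mapsto\int\Lambda(\alpha+v)\,dH(\alpha)$ is a bounded function convolved with $\varphi$. It is therefore entire and bounded by $e^{|\operatorname{Im}v|^2/2}$. By Cauchy's estimates at radius $\sqrt{d'}$, its Taylor polynomial of degree $d'$ has error at most $e^{Cd'}(d')^{-d'/2}$ on a bounded set containing all $x\beta$. This is smaller than any power of $1/N$. So replacing $h_2\mathrm{Leb}_A$ by $\nu_2$ also costs $O(N^{-3})$.

With $\rho=(\|h_1\|_\infty\|h_2\|_\infty)^{-1}$, set
$$F_N=F'+\rho\,(H\otimes\nu_2-\Xi).$$
This measure has mass one, satisfies $F_N\ge\rho\,H\otimes\nu_2\ge c\rho\nu$, and has $\|P_{F_N}-P_0\|_\infty=O(N^{-3})$. ■

### C.2 Proof of Lemma 4.2

*Upper bound in (i).* Let $\mathcal P_d$ be the span of the functions $x\mapsto\pi(x\beta)$, where $\beta\in\mathbb R^K$ and $\pi:\mathbb R^J\to\mathbb R^J$ is a polynomial of degree at most $d$. A monomial of degree $l$ in $x\beta$ is homogeneous of degree $l$ in $\beta$. Hence
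$$\dim\mathcal P_d\le J\sum_{l\le d}\binom{l+J-1}{J-1}\binom{l+K-1}{K-1}\le Cd^D.$$

The function $\Lambda$ is holomorphic and bounded on $\{\max_j|\operatorname{Im}v_j|<\pi/4\}$. By (P1), every $g(\cdot,b)$ is therefore within $Ce^{-cd}$ of $\mathcal P_d$. Thus $n(s)\le Cs^D$.

*Part (ii).* Fix $x_0$ with $Q_{x_0}\not\equiv0$. Choose smooth bump functions $\chi_1(\xi)$ and $\chi_2(\beta)$, supported where $\xi_1\ne0$, $\beta\ne0$ and $\beta\in\mathcal K$, such that $\iint Q_{x_0}\chi_1\chi_2\ne0$. For $\tau\ge1$, put
$$u(x)=\iint i\xi\,e^{i\tau\xi'(x-x_0)\beta}\chi_1(\xi)\chi_2(\beta)\,d\xi\,d\beta.$$
We claim that, for large $\tau$,
$$|\ell_{x_0}(u)|\ge c\tau^k,\qquad\|u\|^2\le C\tau^{-D},\qquad\|u\|_*\le e^{C\tau}.\tag{13}$$

The first bound holds because $\ell_{x_0}(u)=i^{k+1}\tau^k\iint Q_{x_0}\chi_1\chi_2+O(\tau^{k-1})$.

The second is the standard estimate for a Fourier transform of a surface measure (Agmon and Hörmander 1976), which we prove directly. Let $\varpi$ be the image of $|\xi||\chi_1\chi_2|\,d\xi\,d\beta$ under $(\xi,\beta)\mapsto\xi\beta'$. Given $\xi_1$, knowing $\xi\beta'$ to within $r$ determines the other $D$ coordinates to within $Cr$. So balls of radius $r$ have $\varpi$-measure at most $Cr^D$, and
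$$\|u\|^2\le C\int_{\mathbb R^p}|u|^2e^{-|x-x_0|^2/2}dx\le C\iint e^{-\tau^2|Y_1-Y_2|^2/2}\,d\varpi(Y_1)\,d\varpi(Y_2)\le C\tau^{-D}.$$

For the third bound, put $\omega(v)=\tau^{-1}\int\chi_1(\xi)e^{i\tau\xi'v}d\xi$. Write $\omega=f*\kappa$, with $\hat\kappa=\hat\omega/\hat f$. By (12), $\nabla\omega=\Lambda*\mathcal D\kappa$. The Fourier transform of $\mathcal D\kappa$ is supported in a ball of radius $C\tau$, and its derivatives up to order $J+1$ are bounded by $e^{C\tau}$. Hence $\|\mathcal D\kappa\|_{L^1}\le e^{C\tau}$. Also $\int\mathcal D\kappa=0$. Since
$$u(x)=\int\nabla\omega(x\beta-x_0\beta)\,\chi_2(\beta)\,d\beta,$$
this expresses $u$ as a mixture of logits with mass zero and total variation at most $e^{C\tau}$. That proves (13).

Pass to the real or imaginary part of $u$, and take $\tau=cs$ with $c$ so small that $\|u\|_*\le e^{s/2}$. By Lemma A.1(c), $\ell_{x_0}(\Pi_su)=\ell_{x_0}(u)+o(1)$. Therefore
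$$\sum_{l\le n(s)}\ell_{x_0}(\phi_l)^2\ge\frac{\ell_{x_0}(\Pi_su)^2}{\|u\|^2}\ge cs^{D+2k}.$$

*Lower bound in (i).* Apply (ii) to the target $P_1(x)$, integrate over $x$, and use Fatou's lemma.

*Part (iii).* Passing to an equivalent inner product changes each singular value by a bounded factor. We may thus assume that $\mu$ is uniform. The idea is that contracting the covariates is equivalent to enlarging the logit error, and that the extra error damps high frequencies exponentially.

Fix $\eta\in(0,1/2)$. Since $\mathbf 1$ is invariant under dilations, (12) gives $\Lambda((1-\eta)v)=(\mathbf 1*f_\eta)(v)$, where $\hat f_\eta(\xi)=\hat f(\xi/(1-\eta))$. Let $\chi$ be smooth and even, equal to one on the unit ball and zero outside the ball of radius 2. Define $\kappa$ by
$$\hat\kappa(\xi)=\{1-\chi(\xi/\tau)\}\,\hat f_\eta(\xi)/\hat f(\xi).$$
The ratio $\hat f_\eta/\hat f$ and each of its derivatives are bounded by a polynomial times $e^{-\pi\eta|\xi|/2}$. It follows that
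$$\Lambda((1-\eta)v)=B(v)+(\Lambda*\kappa)(v),\qquad\int\kappa=0,\qquad\|\kappa\|_{L^1}\le C_\eta e^{-\eta\tau}.\tag{14}$$
Here $B$ is bounded by a constant and has frequencies in the ball of radius $2\tau$. By Bernstein's inequality for such functions, its Taylor polynomial of degree $d$ about any point has error at most $C(C\tau/d)^{d+1}$ at increments $x\beta$.

Take $d=\lceil\eta s\rceil$ and $\tau=c_\eta s$, with $c_\eta$ so small that this error is $O(e^{-3s})$. Put $\varepsilon=\min(1,\eta c_\eta/2)$.

Let $u\in V_{(1+\varepsilon)s}$ have norm one, let $x_0\in\mathcal X$, and set $u^\eta(x)=u(x_0+(1-\eta)(x-x_0))$. Then $u^\eta(x_0)=u(x_0)$ and $\|u^\eta\|\le(1-\eta)^{-p/2}$. By Lemma A.1(a), $u^\eta$ is a signed mixture, with total variation at most $e^{(1+\varepsilon)s}$, of the functions
$$\Lambda\big((1-\eta)(\tilde\alpha+x\beta)\big),\qquad\tilde\alpha=(\alpha+\eta x_0\beta)/(1-\eta).$$
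By (14), $u^\eta=u_1+u_2+O(e^{-s})$ uniformly, with $u_1\in\mathcal P_d$ and $\|u_2\|_*\le C_\eta e^{(1-\varepsilon)s}$. By Lemma A.1(c), $u^\eta$ is therefore within $o(1)$ of the space $V_s+\mathcal P_d$ in the sup norm, uniformly in $u$ and $x_0$.

For a finite-dimensional space $V$, put $K_V(x,j)=\sup\{|u_j(x)|:u\in V,\ \|u\|=1\}$. Then $\sum_j\int K_V^2\,d\mu=\dim V$. We have shown that
$$K_{V_{(1+\varepsilon)s}}(x_0,j)\le\{(1-\eta)^{-p/2}+o(1)\}\,K_{V_s+\mathcal P_d}(x_0,j)+o(1).$$
Squaring, summing and integrating gives
$$n((1+\varepsilon)s)\le\{(1-\eta)^{-p}+o(1)\}\{n(s)+C(\eta s)^D\}.$$
Thus $n((1+\varepsilon)s)-n(s)\le C\eta s^D$ for large $s$, with $C$ independent of $\eta$. Take $s=t-w$ and note that $t+w\le(1+\varepsilon)s$ eventually. Since $\eta$ is arbitrary, (iii) follows. ■

### C.3 Proof of Theorem 4.1

Assumption 3.2 holds by Lemma 4.1. Let
$$\mathcal R_N(x)=\sum_{|\gamma|\le k}\Big\{\sum_{\phi_l\in W}|\partial^\gamma\phi_l(x)|^2+E|\partial^\gamma U_W(x)|^2+E|\partial^\gamma U_W^*(x)|^2\Big\}.$$
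For each compact $\mathcal X'\subset\operatorname{int}\mathcal X$, Lemma A.1(b), Theorem 3.1 and Lemma 4.2(iii) give
$$\int_{\mathcal X'}\mathcal R_N\,d\mu\le Ct^{2k}(\dim W+1)=o(t^{D+2k}).$$

The left side of (3) for $m_x$ is at most $\mathcal R_N(x)\sum_{j,\gamma}c_{j\gamma}(x)^2$. By Lemma 4.2(ii), its ratio to $\|v\|^2$ tends to zero in $\mu$-probability. Choose $\delta_N\to0$ slowly, and let $\mathcal X_N$ be the set of $x$ where

* this ratio is at most $\delta_N$;
* $\|v\|\ge1$; and
* the first two derivatives of $M(x,\cdot)$ are continuous and bounded by $t$ within distance $1/t$ of the true value.

Then $\mu(\mathcal X_N)\to1$, and Theorem 3.3 applies along every sequence $x_N\in\mathcal X_N$.

The lower bound on $\sigma_N^2(x)$ is Lemma 4.2(ii). The upper bound follows from Markov's inequality and
$$\int_{\mathcal X'}\sum_{l\le n(t)}|\partial^\gamma\phi_l|^2\,d\mu\le Ct^{D+2k}.$$
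The claim about $|\hat S|$ follows from Theorem 3.2 and parts (i) and (iii) of Lemma 4.2. ■

### C.4 Proof of Theorem 4.2

Replace the inner product by $\int u'\Omega^{-1}v\,d\mu$, and redefine $\phi_l$, $V_s$ and $v$ accordingly. The new norm is equivalent to the old one, so Lemmas A.1–A.3 and 4.2 continue to hold.

With probability $1-O(e^{-t^2})$, the matrix $\hat\Omega^{-1}-\Omega^{-1}$ equals a bounded linear function of $\Delta(x)$, up to a uniform error $O(t^C/N)$. Expand $\Delta$ and $u$ in bases of size $t^C$, as in Lemma A.2, and apply Hoeffding's inequality to the resulting averages that involve $e_i$. These have mean zero.

It follows that estimating the weights changes $\langle e,u\rangle_N$ by at most $t^CN^{-1}[u]$, and changes $\langle u,u_1\rangle_N$ by at most $t^CN^{-1/2}[u][u_1]$. The proofs of Theorems 3.1 and 4.1(a) therefore apply to $\tilde P$. For suitable sets $\tilde{\mathcal X}_N$ they give
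$$\frac{\sqrt N\{m(\tilde P)-m(P_0)\}}{\tilde\sigma_N}=T_N+o_P(1),\qquad T_N=\frac{\sum_iv(x_i)'\Omega(x_i)^{-1}e_i}{\sqrt N\,\tilde\sigma_N},$$
where $\tilde\sigma_N=\|v\|$ in the new norm and $T_N$ converges to $N(0,1)$.

By Lemma A.3, for each $h\ne0$ and large $N$ there is a mixture
$$P_{N,h}=P_0+\frac{hv}{\sqrt N\,\tilde\sigma_N}+O(N^{-3}).$$
By Lemma A.1(b), the remainder is $O(N^{-2})$ in $C^k$. Hence $\sqrt N\{m(P_{N,h})-m(P_0)\}/\tilde\sigma_N\to h$.

The likelihood ratio for one observation is exactly $1+e'\Omega^{-1}(P_{N,h}-P_0)$. So the log likelihood ratio of the sample is $hT_N-h^2/2+o_P(1)$. This is local asymptotic normality with unit information. Le Cam's third lemma gives the limit of $m(\tilde P)$ under $P_{N,h}$. The displayed inequality in the theorem is the Hájek–Le Cam minimax theorem for such a family (van der Vaart and Wellner 1996, Theorem 3.11.5). ■

## D Proof of Theorem 5.1

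Here $\rho_N$ is constant. Consider sample sizes with $t\in[T,2T]$, and put $\bar w=2(\log T)^2$, so that $\bar w\ge w+1$ for large $T$. Let $\kappa(s)$ be nondecreasing, eventually positive, and bounded by $Cs^C$. Then
$$\int_T^{2T+1}\log\frac{\kappa(s+\bar w)}{\kappa(s-\bar w)}\,ds\le2\bar w\log\frac{\kappa(3T)}{\kappa(T/2)}\le C(\log T)^3.$$

Call $N$ bad if $\log\{\kappa(t+w)/\kappa(t-w)\}>T^{-2/3}$. For a bad $N$, the integrand exceeds $T^{-2/3}$ on $[\frac12\log N,\frac12\log(N+1)]$, an interval of length at least $1/(4N)$. So the sum of $1/N$ over the bad $N$ in this block is $O(T^{2/3}\log^3T)=o(T)$. Summing over dyadic blocks shows that
$$\kappa(t+w)/\kappa(t-w)=1+O(t^{-2/3})\quad\text{for almost all }N.\tag{15}$$

(a) With $\kappa=n$, (15) gives $\dim W=O(t^{-2/3}n(t-w))$. Sum the two sides of (3) over $j$ and integrate over $x$. The left side gives at most $4\dim W+o(1)$, while $\|v\|^2$ gives $n(t-w)$.

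By Markov's inequality, (3) holds uniformly outside a set of pairs that carries a vanishing share of $\sum_j\int\|v\|^2d\mu$. The pairs with $\|v\|<1$ carry a share of at most $J/n(t-w)$. Since $\sigma_N$ and $\|v\|$ have the same order, Theorem 3.3 gives the claim. Theorem 3.2 gives the statement about $|\hat S|$.

(b) When $q=1$, we have $n(s)\le Cs$, so $\dim W=O(t^{1/3})$ for almost all $N$. Apply (15) also to $\kappa(s)=\sum_{l\le n(s)}\ell(\phi_l)^2$. This function is bounded by $Cs^C$ by Lemma A.1(b), and it is eventually positive by Lemma A.1(c). We get $\|v_W\|^2=O(t^{-2/3})\|v\|^2$ for almost all $N$.

By the Cauchy–Schwarz inequality, the left side of (3) is at most
$$\|v_W\|^2\{1+3\dim W+o(1)\}=O(t^{-1/3})\|v\|^2.$$
Theorem 3.3 completes the proof. ■
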